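\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\T}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\fat}{\mathrm{fat}}

\begin{document}
\title{Learning Policies from Data with Small Regret at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
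We study a controller that is trained on state-action samples of an expert
and then replaces the expert in an unknown Markov decision process. For
Boltzmann experts with $r$ relevant features out of $n$, Hanawal, Liu, Zhu
and Paschalidis showed that order $\log n$ samples give a regret bound that
scales with the condition number of the \emph{learned} Markov chain. We ask
how many samples keep the regret small for every length of operation if we
know only that the \emph{expert's} chain has condition number at most
$\kappa$. For fixed sparsity, weight bound and accuracy, and $\kappa$ at
least of order $\log n$, the answer is $n^r\kappa^{1+r/2}$ up to logarithmic
factors. The lower bound covers controllers that have unlimited memory and
learn while they operate. For general weights of $\ell_1$-norm $B$, we
determine the order of the exponent of the sample size, which in an
intermediate regime is $B\sqrt{\kappa\log n}$. For arbitrary finite classes
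of two-action policies, the exponent is governed by the sequential
fat-shattering dimension, although the samples are independent. One
controller attains all the upper bounds.
\end{abstract}

\section{Introduction}

A policy for a Markov Decision Process (MDP) that is learned from
demonstrations will eventually reach states about which the demonstrations
say nothing. Whether this matters depends on how quickly it returns to
familiar states. Guarantees for long runs therefore combine a statistical
error with some measure of the speed of recovery.

Hanawal, Liu, Zhu and Paschalidis~\cite{HLZP} give a guarantee of this
kind. Their expert uses a sparse Boltzmann policy with $n$ features, and
their learner fits it by $\ell_1$-regularized logistic regression. A sample
size logarithmic in $n$ makes the excess log-loss at most $\epsilon$. The
loss in average reward is then $O((1+\hat\kappa)\sqrt\epsilon)$, where
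$\hat\kappa$ is a condition number of the chain induced by the estimated
policy. Their argument also bounds the loss over every finite horizon (see
Section~\ref{sec:setup}).

The number $\hat\kappa$, however, is an output of the learning procedure. It
may depend on $n$ and on the sample, and it cannot be computed without the
dynamics. What one can reasonably assume in advance is that the expert
recovers quickly. A good pilot gets out of a stall, even if no stall appears
in the flight records. This suggests the following question.

\begin{quote}
If only the expert's chain is known to be well conditioned, how many
demonstrations are needed to keep up with the expert at every horizon?
\end{quote}

We allow the controller to use its whole history. It is then important to
consider every horizon, because a limiting average can hide a failure of
any finite duration.

We find that a finite number of demonstrations suffices, whatever the number
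of states, but that this number is far from logarithmic in $n$. It is
roughly the number of policies in the class that can be told apart by
watching them for $\kappa$ steps, where $\kappa$ is the expert's condition
number. A controller that is lost may have to try all of these behaviors, so
it needs enough data to get lost correspondingly rarely.

\subsection{Related Work}

When the expert can be queried during training, its ability to recover
limits the accumulation of errors~\cite{RGB}. With fixed demonstrations,
tabular lower bounds show that errors do accumulate~\cite{RYJR}, even if the
expert can recover~\cite{RHY}. For a finite class $\Pi$, log-loss cloning
needs $O(\eps^{-2}\log|\Pi|)$ trajectories for regret $\eps$ per
step~\cite{FBM}. Each trajectory is as long as the horizon, so the number of
state-action pairs grows with the horizon. Ciosek~\cite{Cio} bounds the
long-run regret using only the mixing time of a deterministic expert. His
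sample size grows with the number of states, and his method first solves a
reinforcement learning problem in the system. Exponential lower bounds are
known for smooth deterministic imitators with continuous actions~\cite{SPJ}
and for corrupted demonstrations~\cite{SLHB}. In our setting the actions are
finite, the demonstrations are exact, and the controller is unrestricted. We
know of no earlier determination of the sample size in this setting.

Several tools are borrowed. Disagreement among policies that fit the data is
used to detect unfamiliar states in~\cite{BSH}. Our recovery costs are
exponentials of the index of resolvability of~\cite{BC}, and we bound one of
them by Maurey's sampling argument~\cite{Pis}. For general classes we use
the sequential fat-shattering dimension and the expert construction
of~\cite{RST,BPS}; a square-root scale like ours is used for online log-loss
prediction in~\cite{JPR}. Our hard MDP is a form of combination
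lock~\cite{KS}, whose keys are sparse superposition codewords~\cite{JB}.

\subsection{Contributions}

We prove two general bounds. The first converts any rule that reproduces
$O(\kappa)$ steps of the expert with probability $1/S$ into a controller
that needs about $\kappa S$ demonstrations. The controller observes no
rewards and is never told whether a recovery has succeeded. The second
converts any procedure that distinguishes $M$ policies in $\kappa/3$ steps
into an MDP in which every learner needs order $M$ demonstrations or more.

We then show that these bounds meet. For the class of~\cite{HLZP} they give
the sample size $n^r\kappa^{1+r/2}$ up to logarithms, and the order of the
exponent when the sparsity, the weights and the number of actions vary. For
every finite two-action class they give the exponent up to factors of
$\log\kappa$.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:alg} gives
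the controller. Section~\ref{sec:loss} contains the log-loss estimates. The
main result is stated in Section~\ref{sec:regret}. Its upper bounds are
proved in Section~\ref{sec:proof}, and its lower bounds come from the
example in Section~\ref{sec:maze}. Section~\ref{sec:end} concludes.

\textbf{Notational conventions.} A prime denotes transposition, $\be$ is the
all-ones vector, and functions of the state are treated as column vectors.
We write $D(\cdot\|\cdot)$ for Kullback--Leibler divergence and
$h^2(p,q)=1-\sum_z\sqrt{p(z)q(z)}$ for squared Hellinger distance. Recall
that $h$ is a metric and that total variation distance is at most
$\sqrt2\,h$. Summing $q\le2p+2(\sqrt q-\sqrt p)^2$ gives
\begin{equation}\label{eq:transfer}
\E_qY\le2\E_pY+4h^2(p,q)\qquad\text{whenever }0\le Y\le1.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to
line. They are absolute unless stated otherwise.

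\section{Problem Formulation}\label{sec:setup}

Consider an MDP $(\mathcal X,\mathcal A,P,R)$ with finite state and action
sets and rewards in $[0,1]$. Each state carries a known \emph{context}. A
policy class $\Pi$ is a set of maps from contexts to strictly positive
distributions on $\mathcal A$, and $\mu(a|x)$ is the probability of $a$ at
the context of $x$. We assume that some possible context is \emph{neutral},
meaning that all policies in $\Pi$ agree on it.

Our main example is the \emph{Boltzmann class} of~\cite{HLZP}. Here
$|\mathcal A|\le H$ with $H\ge2$, the context of $x$ is its list of feature
vectors $\bphi(x,a)\in[0,1]^n$ with $n\ge2$, and
\[
\mu_{\T}(a|x)\propto\exp\{\T'\bphi(x,a)\},\qquad
\|\T\|_0\le r,\quad\|\T\|_\infty\le K.
\]
We put $B=rK$, so that $\|\T\|_1\le B$. Zero features form a neutral
context.

The expert follows some $\mu^*\in\Pi$. Its state chain is irreducible and
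aperiodic, with transition matrix $\bP$, stationary distribution $\bpi$ and
average reward $\overline R$.

\begin{defi}
Let $\bZ=(\bI-\bP+\be\bpi')^{-1}$ be the fundamental matrix. The condition
number of the expert is the ergodic coefficient
$\tau(\bZ)=\frac12\max_{x,y}\sum_s|z_{xs}-z_{ys}|$.
\end{defi}

This is one of the condition numbers used in~\cite{HLZP}. We assume that
$\tau(\bZ)\le\kappa$ for a known integer $\kappa\ge3$. Since $\bZ\be=\be$,
the number $\tau(\bZ)$ is the largest value of $\max\bZ f-\min\bZ f$ over
$f:\mathcal X\to[0,1]$. For such $f$, the function $g=\bZ f$ satisfies
\begin{equation}\label{eq:poisson}
g-\bP g=f-(\bpi'f)\be,\qquad\max g-\min g\le\kappa.
\end{equation}
Telescoping, we obtain for all $x$ and $N$
\begin{equation}\label{eq:sum}
\Big|\sum_{t<N}\bP^tf(x)-N\bpi'f\Big|\le\kappa.
\end{equation}

A \emph{learner} knows $\mathcal X$, the contexts, $\Pi$ and $\kappa$, but
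not $P$ or $\mu^*$. It receives $m$ independent pairs $(x_i,a_i)$ with law
$\pi(x)\mu^*(a|x)$ and returns a randomized, history-dependent controller.
The controller takes over at an independent state $X_0\sim\bpi$. Its regret
at horizon $N$ is
\[
\Reg_N=\overline R-\frac1N\,\E\sum_{t<N}R(X_t,A_t),
\]
where the expectation includes the demonstrations. Let $m^*(\eps)$ be the
least $m\ge1$ for which some learner has $\sup_N\Reg_N\le\eps$ for all MDPs
and experts as above. Our upper bounds do not use $R$, and our lower bounds
hold even when $R$ is known.

This criterion is implicit in~\cite{HLZP}. Let a stationary estimate have
transition matrix $\hat\bP$ and fundamental matrix $\hat\bZ$, and put
$\bv'=\bpi'(\hat\bP-\bP)$. Then
$\bpi'\hat\bP^t-\bpi'=\bv'\hat\bZ(\bI-\hat\bP^t)$, which has $\ell_1$-norm at
most $2\tau(\hat\bZ)\|\bv\|_1$ for every $t$. Their regret bound therefore
holds at all horizons, up to a factor of two.

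\section{Estimating and running the policy}\label{sec:alg}

Let $m\ge3$. Fix a finite set $\cN\subseteq\Pi$ such that each $\mu\in\Pi$
has an approximant $\mu^\circ\in\cN$ with
$|\log\mu^\circ-\log\mu|\le1/m$ at all contexts and actions. Put
\[
\lambda=\lceil\log(m|\cN|)\rceil,\qquad T=4\kappa.
\]
For a finite class we take $\cN=\Pi$. For the Boltzmann class,
$\log\mu_{\T}(a|x)$ is $1$-Lipschitz in $\T$ for the $\ell_1$-norm. Rounding
weights toward zero to multiples of $1/(rm)$ then gives
$|\cN|\le\binom nr(2rKm+1)^r$.

\begin{defi}
A recovery rule of cost $S$ is a randomized, history-dependent way of acting
for $T$ steps, without knowledge of $P$ or $\mu^*$, with the following
property. For every MDP, every $\mu^*\in\Pi$, every initial state and every
$[0,1]$-valued function $Y$ of the $T$-step path, if $\E Y\ge1/2$ under
$\mu^*$, then $\E Y\ge1/S$ under the rule.
\end{defi}

Algorithm~\ref{alg:main} follows the maximum likelihood policy. It also
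records how much each policy that fits the data would have acted
differently. When any of these records becomes large, it attempts a
recovery.

\begin{algorithm}[H]
\caption{Maximum likelihood with alarms and recoveries.}\label{alg:main}
\begin{algorithmic}
\STATE \emph{Training:} Let $\hat\mu$ minimize
$\cL(\mu)=-\sum_{i\le m}\log\mu(a_i|x_i)$ over $\cN$. Set
\[
V=\{\mu\in\cN:\cL(\mu)\le\cL(\hat\mu)+3\lambda\},\qquad
d_\mu(x)=h^2(\mu(\cdot|x),\hat\mu(\cdot|x)).
\]
\LOOP
\STATE \emph{Start of an epoch:} Set the score of every $\mu\in V$ to zero.
\REPEAT
\STATE Follow $\hat\mu$ for a \emph{block} of $T$ steps.
\STATE Add $\min\{1,\sum_{t\in\text{block}}d_\mu(X_t)\}$ to the score of
each $\mu\in V$.
\UNTIL{some score is at least $7\lambda$ (an \emph{alarm})}
\STATE \emph{Recovery:} Draw $U$ uniformly from $\{0,\dots,T-1\}$ and run a
fresh copy of the recovery rule for $U$ steps.
\ENDLOOP
\end{algorithmic}
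\end{algorithm}

\section{Log-loss performance}\label{sec:loss}

Log-loss enters in two ways. On the demonstrations, it controls the policies
in $V$. On paths far from the demonstrations, it controls the cost of
recovery. We begin with a standard likelihood argument (cf.~\cite{Zha}).

\begin{lemma}\label{lem:mle}
Let $\alpha=12\lambda/m$ and let $\mu^\circ$ be the approximant of $\mu^*$.
Then $d_{\mu^*}\le2d_{\mu^\circ}+1/m$. With probability at least $1-1/m$, we
have $\mu^\circ\in V$ and $\bpi'd_\mu\le\alpha$ for all
$\mu\in V\cup\{\mu^*\}$.
\end{lemma}

\begin{proof}
At each state, $h^2(\mu^*,\mu^\circ)\le1-e^{-1/(2m)}\le1/(2m)$, so the first
claim follows from the triangle inequality. Let $\rho(\mu)$ be the
$\bpi$-average of $h^2(\mu(\cdot|x),\mu^*(\cdot|x))$. Then
$\E\exp\{(\cL(\mu^*)-\cL(\mu))/2\}=(1-\rho(\mu))^m$. By Markov's inequality
and a union bound, with probability at least $1-1/m$,
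\[
\cL(\mu)-\cL(\mu^*)\ge2m\rho(\mu)-2\lambda\qquad\text{for all }\mu\in\cN.
\]
Also $\cL(\hat\mu)\le\cL(\mu^\circ)\le\cL(\mu^*)+1$. Hence
$\cL(\mu^\circ)\le\cL(\hat\mu)+2\lambda+1$, so $\mu^\circ\in V$. For
$\mu\in V$ we get $2m\rho(\mu)\le5\lambda+1$, so $\rho(\mu)\le3\lambda/m$.
Finally, $\bpi'd_\mu\le2\rho(\mu)+2\rho(\hat\mu)$.
\end{proof}

To construct recovery rules we use a change of measure. If $0\le Y\le1$ and
$\E_\PP Y\ge1/2$, the data processing inequality gives
$D(\PP\|\QQ)\ge\frac12\log(1/\E_\QQ Y)-\log2$, that is,
\begin{equation}\label{eq:change}
\E_\QQ Y\ge\tfrac14\exp\{-2D(\PP\|\QQ)\}.
\end{equation}
When $\PP$ and $\QQ$ are path laws in the same MDP, $D(\PP\|\QQ)$ is the
expected sum, under $\PP$, of the divergences between the action
distributions.

\begin{thm}\label{thm:cost}
The Boltzmann class has recovery rules of each of the following costs, where
$k\ge1$ is any integer:
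\[
4e^{\kappa\min\{B^2,\,8\log H\}},\qquad
4(2n+1)^ke^{4\kappa B^2/k},\qquad
4e^r\binom nr(K\sqrt\kappa+3)^r.
\]
\end{thm}

\begin{proof}
Let $\mu^*=\mu_{\T^*}$ and $\Psi_x(\T)=\log\sum_ae^{\T'\bphi(x,a)}$. Then
\[
D(\mu_{\T^*}(\cdot|x)\|\mu_{\T}(\cdot|x))
=\Psi_x(\T)-\Psi_x(\T^*)-\nabla\Psi_x(\T^*)'(\T-\T^*).
\]
The second derivative of $\Psi_x$ along $\bv$ is a variance of $\bv'\bphi$,
so it is at most $\|\bv\|_1^2/4$. In particular the uniform policy,
$\T=\mathbf 0$, has divergence at most $\min\{B^2/8,\log H\}$ per step.
With~\eqref{eq:change} and $T=4\kappa$, this gives the first cost.

Now let $\mathcal G$ be a finite set of parameters. Suppose that for every
$\T^*$ in the class there are independent centered vectors $\bv_i$ with
$\tilde\T=\T^*+\sum_i\bv_i\in\mathcal G$ and
$\sum_i\E\|\bv_i\|_1^2\le\sigma^2$. Add the $\bv_i$ one at a time and apply
Taylor's formula. The linear terms have mean zero, so the expected
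divergence at every state is at most $\sigma^2/8$. Thus, for each MDP and
initial state, some element of $\mathcal G$ has path divergence at most
$T\sigma^2/8=\kappa\sigma^2/2$. By~\eqref{eq:change}, following a uniformly
chosen element of $\mathcal G$ is a recovery rule of cost
$4|\mathcal G|e^{\kappa\sigma^2}$.

For the second cost, write $\T^*$ as the mean of a random vector that is
either zero or $\pm B$ times a coordinate vector. Let $\tilde\T$ be the
average of $k$ independent copies. Then $|\mathcal G|\le(2n+1)^k$ and we may
take $\sigma^2=4B^2/k$. For the third, round each nonzero weight,
independently and without bias, to an adjacent multiple of $2/\sqrt\kappa$.
Then $|\mathcal G|\le\binom nr(K\sqrt\kappa+3)^r$ and we may take
$\sigma^2=r/\kappa$.
\end{proof}

We next consider a finite class with $\mathcal A=\{0,1\}$. Describe a policy
at a context $z$ by the angle $\omega_\mu(z)=\arcsin\sqrt{\mu(1|z)}$.

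\begin{defi}
Label each internal node of a complete binary tree with a context $z$ and a
number $s$. The tree is $\gamma$-shattered if, for every branch, some
$\mu\in\Pi$ has $\omega_\mu(z)\ge s+\gamma$ at each right turn and
$\omega_\mu(z)\le s-\gamma$ at each left turn. The largest depth of such a
tree is the sequential fat-shattering dimension $\fat(\gamma)$. We put
\[
\Phi=\inf_{\gamma\ge\kappa^{-1/2}}\{\fat(\gamma)+\kappa\gamma^2\}.
\]
\end{defi}

\begin{thm}\label{thm:fat}
Every finite two-action class has a recovery rule of cost
$\exp(C\Phi\log\kappa)$.
\end{thm}

\begin{proof}
Take $\gamma\ge\kappa^{-1/2}$ with $\fat(\gamma)+\kappa\gamma^2\le2\Phi$. If
$\gamma>1/2$, the uniform policy suffices by~\eqref{eq:change}. Otherwise,
divide $[0,\pi/2]$ into $\lceil2/\gamma\rceil$ cells of length at most
$\gamma$.

We first describe an \emph{informed} rule, which knows $\mu^*$. It maintains
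a set $W\ni\mu^*$, initially $\Pi$. The current context $z$ splits $W$
according to the cell of $\omega_\mu(z)$. Call a cell \emph{full} if its
part is nonempty and has the same dimension as $W$ at scale $\gamma$. Two
full cells are less than $2\gamma$ apart, since otherwise their trees could
be joined into a deeper one. Choose an angle $y$ in the lowest full cell, or
$y=0$ if there is none. If $|y-\omega_{\mu^*}(z)|>4\gamma$, make a
\emph{correction}: move $y$ into the cell of $\omega_{\mu^*}(z)$ and replace
$W$ by the corresponding part. That cell is not full, so at most
$\fat(\gamma)$ corrections occur.

Finally, clip $y$ to $[\gamma,\pi/2-\gamma]$ and play action $1$ with
probability $\sin^2y$. With $\omega=\omega_{\mu^*}(z)$, we now have
$|y-\omega|\le5\gamma$ and $\sin2y\ge\gamma$. The divergence per step is at
most the $\chi^2$-divergence, which is
\[
\frac{4\sin^2(\omega-y)\sin^2(\omega+y)}{\sin^22y}\le C\gamma^2.
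\]

The recovery rule guesses the times and cells of all corrections uniformly
in advance, and acts arbitrarily if $W$ becomes empty. There are at most
$Q=(1+T\lceil2/\gamma\rceil)^{\fat(\gamma)}$ guesses. Along each path, one of
them reproduces the informed rule. So each path has at least $1/Q$ times its
probability under the informed rule, and~\eqref{eq:change} gives the cost
$4Qe^{C\kappa\gamma^2}$.
\end{proof}

\section{Bounds on Regret}\label{sec:regret}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $0<\eps<1/30$.
\begin{itemize}
\item[(a)] Fix $r$ and $K$. For the Boltzmann class with $n\ge2r$,
$\kappa\ge C\log n$ and any $H\ge2$,
\[
\frac{c\,n^r\kappa^{1+r/2}}{\eps\log\kappa}\ \le\ m^*(\eps)\ \le\
\frac{C\,n^r\kappa^{1+r/2}}{\eps^2}\log^2\frac{n\kappa}\eps,
\]
where $c$ and $C$ depend only on $r$ and $K$.
\item[(b)] For the Boltzmann class with $\max\{r^2,K,\kappa\}\le n$, put
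\[
\Gamma=\min\big\{\kappa B^2,\ B\sqrt{\kappa\log n},\ r\log n,\
\kappa\log H\big\}.
\]
If $\kappa\ge C\log n$ and $\Gamma\ge C$, then
\[
\frac{e^{c\Gamma}}\eps\ \le\ m^*(\eps)\ \le\
e^{C\Gamma}\,\frac{\kappa r^2}{\eps^2}\log^2\frac n\eps.
\]
\item[(c)] For every finite two-action class,
\[
m^*(\eps)\le e^{C\Phi\log\kappa}\,\eps^{-2}\log^2(|\Pi|/\eps).
\]
If $\Phi\ge C\log\kappa$, then also $m^*(\eps)\ge e^{c\Phi/\log\kappa}/\eps$.
\end{itemize}
\end{thm}

By (a), a single relevant feature already requires about $n\kappa^{3/2}$
demonstrations. In (b), if $B=1$ and $\sqrt{\kappa/\log n}\le r\le\kappa$,
then $m^*(\eps)=\exp\Theta(\sqrt{\kappa\log n})$ for fixed $\eps$. These
statements are consistent with~\cite{HLZP}. They show that the factor
$\hat\kappa$ there cannot be treated as a constant when only the expert is
well conditioned.

The exponents are familiar from prediction over $\kappa$ rounds. The
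quantity $r\log n+\frac r2\log\kappa$ is a parametric description
length~\cite{Ris}, and $B\sqrt{\kappa\log n}$ is the order of the regret of
exponentiated gradient~\cite{KW}. Part (c) shows that the connection with
online prediction is general. For example, consider threshold policies on
$2^\kappa$ ordered contexts, with action probabilities $1/4$ and $3/4$. They
have VC dimension one, but $\Phi\ge c\kappa$ by binary search.

\subsection{Two general bounds}

Theorem~\ref{thm:main} follows from the next two results, which hold for any
policy class.

\begin{thm}\label{thm:upper}
With a recovery rule of cost $S$, Algorithm~\ref{alg:main} satisfies
\[
\sup_{N\ge1}|\Reg_N|\le C\lambda\sqrt{\kappa S/m}.
\]
\end{thm}

\begin{defi}
An exam of length $L$ presents $L$ contexts to a policy, one at a time, and
records its actions. Each context is drawn from a finite set, by a rule that
may depend on the transcript so far. The verdict is a function of the
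complete transcript.
\end{defi}

\begin{thm}\label{thm:lower}
Let $\mu_1,\dots,\mu_M\in\Pi$ with $M$ even, and let
$1\le\ell\le L\le\kappa/3$. Suppose there are two exams such that, under
every $\mu_j$,
\begin{itemize}
\item the long exam, of length $L$, returns $j$ with probability at least
$1/2$;
\item the short exam, of length $\ell$, decides whether $j\le M/2$ with
error probability at most $\zeta$, and both of its verdicts are possible.
\end{itemize}
Put $\Delta=\ell+2\zeta L$. For every learner and every even $N$ with
$100\Delta\le N\le ML/4$, there are an MDP and an expert with condition
number at most $\kappa$ for which
\[
\Reg_N\ge\frac1{30}\min\Big\{1,\frac N{100\,m\Delta}\Big\}.
\]
\end{thm}

In particular, the worst-case regret is at least $1/30$ at every even
horizon between $100m\Delta$ and $ML/4$.

\section{Proof of the Upper Bounds}\label{sec:proof}

We need a comparison of path laws. It is a variant of known
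inequalities~\cite{KLS,Jay}, and we include a proof.

\begin{lemma}\label{lem:path}
Let $\PP$ and $\QQ$ be the laws of $(X_0,A_0,\dots,X_N)$ under
$\mu,\nu\in\Pi$, with the same initial distribution. Put
$\delta_t=h^2(\mu(\cdot|X_t),\nu(\cdot|X_t))$ and
$F=\min\{1,\sum_{t<N}\delta_t\}$. Then $h^2(\PP,\QQ)\le36\,\E_\PP F$.
\end{lemma}

\begin{proof}
Write $h^2=h^2(\PP,\QQ)$ and
$G_t=\prod_{s<t}\sqrt{\nu(A_s|X_s)/\mu(A_s|X_s)}$, and work under $\PP$.
Given the path up to $X_t$, the mean of $G_{t+1}$ is $(1-\delta_t)G_t$.
Moreover $G_t^2$ is a martingale and $h^2=1-\E G_N$. For every stopping time
$\sigma\le N$ we therefore have $\E(G_\sigma-1)^2=2-2\E G_\sigma\le2h^2$.
With $G^*=\max_tG_t$, this gives $\PP(G^*\ge y)\le2h^2/(y-1)^2$ for $y>1$.
Integrating, $\E(G^*-9)_+\le h^2/4$.

Let $\sigma$ be the first $t<N$ with $\delta_0+\dots+\delta_t\ge1$, or $N$
if there is none. Then
\[
h^2\le\E\sum_{t<\sigma}\delta_tG_t+\E[G_\sigma\mathbf 1_{\sigma<N}]
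\le2\E[FG^*]\le18\,\E F+h^2/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on demonstrations for which the conclusions of
Lemma~\ref{lem:mle} hold. The others contribute at most $1/m$. We may assume
$\alpha T\le1/1000$, since otherwise the bound is trivial. Put
$J=\lfloor1/(1000\alpha T)\rfloor$, so that
\[
\frac1{2000\alpha}\le JT\le\frac1{1000\alpha}.
\]

\emph{Step 1: the expert would rarely raise an alarm.} Fix $\mu\in V$ and
compute its score along $J$ blocks of the expert's chain, started at any
state $x$. Let $f(y)=\E_y\min\{1,\sum_{t<2T}d_\mu(X_t)\}$, so that
$\bpi'f\le2T\alpha$. Number the blocks from $0$. For $j\ge1$, block $j$ lies
in the time window $[s,s+2T)$ whenever $(j-1)T\le s<jT$. Averaging over $s$
and using~\eqref{eq:sum}, the expected score is at most
\[
1+\frac1T\sum_{s<(J-1)T}\bP^sf(x)\le1+2JT\alpha+\frac\kappa T\le2.
\]
So, from any state, the score gains $6$ within $J$ blocks with probability
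at most $1/3$. Each block adds at most $1$, so reaching $7\lambda$ requires
$\lambda$ successive gains of $6$. By the strong Markov property and a union
bound, an alarm occurs within $J$ blocks with probability at most
$|\cN|3^{-\lambda}\le1/m$.

\emph{Step 2: the first epoch.} Let $\PP^*_N$ and $\hat\PP_N$ be the
$N$-step laws of $\mu^*$ and $\hat\mu$, started from $\bpi$.
Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:hell}
h^2(\PP_N^*,\hat\PP_N)\le36N\alpha\qquad\text{for all }N.
\end{equation}
The controller follows $\hat\mu$ until the first alarm. For $1\le N\le JT$,
Step~1 and~\eqref{eq:transfer} bound the probability of an alarm by time $N$
by $2/m+144N\alpha\le145N\alpha$. Call an epoch \emph{long} if it has no
alarm in its first $J$ blocks, and let $\psi(x)$ be the probability that an
epoch started at $x$ is long. Taking $N=JT$ gives $\bpi'\psi\ge3/4$.

Now fix any $N$, and let $I$ be the number of alarms by time $N$. If $N>JT$
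then $2000N\alpha\ge1$, so in all cases
\begin{equation}\label{eq:first}
\Pr(I\ge1)\le2000N\alpha.
\end{equation}
By~\eqref{eq:hell} and~\eqref{eq:first}, the total variation distance
between the controller's $N$-step law and $\PP_N^*$ is at most
\begin{equation}\label{eq:tv}
\min\{1,2000N\alpha\}+\sqrt{72N\alpha}\le C\sqrt{N\alpha}.
\end{equation}
This proves the theorem for $N\le T$. From now on, let $N>T$.

\emph{Step 3: the number of alarms.} Let $Y=T^{-1}\sum_{t<T}\psi(X_t)$.
By~\eqref{eq:sum}, its mean under the expert, from any state, is at least
$3/4-\kappa/T=1/2$. Its mean under the recovery rule is therefore at least
$1/S$. Since $U$ is uniform, that mean is the probability that the next
epoch is long. Thus, given the past, each alarm is followed by a long epoch
with probability at least $1/S$.

Let $I_0$ count the alarms by time $N$ that are followed by a long epoch.
Then $\E I_0\ge\E I/S$. These alarms are at least $JT$ steps apart, so
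$I_0\le\mathbf 1_{I\ge1}+N/(JT)$. With~\eqref{eq:first}, we conclude that
\begin{equation}\label{eq:alarms}
\E I\le4000\,SN\alpha.
\end{equation}

\emph{Step 4: disagreement with the expert.} Cut off the run at time $N$.
For the $i$th block, put $F_i=\min\{1,\sum_td_{\mu^*}(X_t)\}$, and define
$F_i^\circ$ in the same way with $\mu^\circ$. Lemma~\ref{lem:mle} gives
$\sum_iF_i\le2\sum_iF_i^\circ+N/m$. Since $\mu^\circ\in V$, each epoch
contributes at most $7\lambda+1\le8\lambda$ to $\sum_iF_i^\circ$. The epochs
after the first thus contribute at most $8\lambda I$. The first contributes
at most $8\lambda\min\{1,\sum_{t<N}d_{\mu^\circ}(X_t)\}$, evaluated on a path
that continues to follow $\hat\mu$. By~\eqref{eq:transfer}
and~\eqref{eq:hell}, this has mean at most $8\lambda\cdot146N\alpha$. Hence
\begin{equation}\label{eq:dis}
\E\sum_iF_i\le C\lambda SN\alpha.
\end{equation}

\emph{Step 5: the reward.} Apply~\eqref{eq:poisson} to
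$f(x)=\sum_a\mu^*(a|x)R(x,a)$ and put
\[
w_t=R(X_t,A_t)-\overline R+g(X_{t+1})-g(X_t).
\]
Under the expert, $w_t$ has mean zero from every state. A sum of at most $T$
consecutive terms $w_t$ has absolute value at most $T+\kappa\le2T$. We have
\[
N\,\Reg_N=\E[g(X_N)-g(X_0)]-\E\sum_{t<N}w_t.
\]
By~\eqref{eq:tv}, the first expectation is at most
$C\kappa\sqrt{N\alpha}\le CN\sqrt{\kappa\alpha}$ in absolute value. We split
the second into recoveries and blocks.

Every alarm is preceded by a block, so $I\le N/T$. By~\eqref{eq:alarms}, the
recoveries contribute at most
$2T\,\E I\le2N\min\{1,4000ST\alpha\}\le CN\sqrt{ST\alpha}$.

For block $i$, condition on the past and compare with the expert started at
the same state. Lemma~\ref{lem:path}, with $\mu=\hat\mu$, bounds the
absolute conditional mean of the block's sum by
$4T\sqrt{72\,\E[F_i\mid\text{past}]}$. There are at most $2N/T$ blocks. By
the Cauchy--Schwarz inequality and~\eqref{eq:dis}, they contribute at most
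\[
CT\Big(\frac NT\,\E\sum_iF_i\Big)^{1/2}\le CN\sqrt{\lambda ST\alpha}.
\]
Since $T\alpha=48\kappa\lambda/m$, the theorem follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For the Boltzmann class, $\lambda\le Cr\log(n(2+K)m)$. With
$m_0=r^2\kappa S/\eps^2$, Theorem~\ref{thm:upper} gives
\[
m^*(\eps)\le Cm_0\log^2(n(2+K)m_0).
\]
Part (a) follows from the third cost in Theorem~\ref{thm:cost}. For (b), it
suffices to find a rule with $\log S\le C\Gamma$. The first cost handles the
terms $\kappa B^2$ and $\kappa\log H$. The third handles $r\log n$, because
$K,\kappa\le n$. If the minimum is $B\sqrt{\kappa\log n}$, then
$\kappa B^2\ge\log n$, and we use the second cost with
$k=\lceil B\sqrt{\kappa/\log n}\,\rceil$. Part (c) follows in the same way
from Theorem~\ref{thm:fat}, with $\lambda=\lceil\log(m|\Pi|)\rceil$.
\end{proof}

\section{A maze example}\label{sec:maze}

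In this section we prove the lower bounds. An agent earns reward at a home
state and is occasionally pushed into a corridor. A wrong sequence of moves
there drops it into a maze. The maze releases the agent only if its moves
look like those of the expert.

\subsection{The environment}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $j$ we define an MDP whose expert is $\mu_j$. All $M$ MDPs have the
same states, contexts and rewards. There is a home state $o$ with a neutral
context and reward $1$. The other states have reward $0$. They are the
possible partial transcripts $(z_1,a_1,\dots,z_t)$ of the short exam (the
corridor) and, separately, of the long exam (the maze). Such a state has
context $z_t$, and transitions within an exam follow the exam's rule.

From $o$, under every action, the agent starts the short exam with
probability $p=1/(100m\Delta)$ and otherwise stays. At the end of either
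exam, it returns to $o$ if the verdict is correct for $j$. Otherwise it
starts a new long exam. Under every policy in $\Pi$, the chain is
irreducible and aperiodic.

\emph{The expert.} The expert passes each fresh long exam with probability
at least $1/2$. Its time $\sigma$ to reach $o$ thus has mean at most $3L$
from every state. For $f:\mathcal X\to[0,1]$ and $g=\bZ f$, the equation
in~\eqref{eq:poisson} and optional stopping give
\[
g(x)-g(o)=\E_x\sum_{t<\sigma}(f(X_t)-\bpi'f)
\in[-3L\,\bpi'f,\ 3L(1-\bpi'f)].
\]
Hence $\tau(\bZ)\le3L\le\kappa$. An excursion from $o$ has mean length at
most $\Delta$, so $\overline R=\pi(o)\ge1/(1+p\Delta)\ge1-p\Delta$.

\emph{The controller.} For every $j$, with probability at least
$1-(m+1)p\Delta\ge0.98$, the initial state and all demonstrated states equal
$o$. Condition on this event. The law of the demonstrations, and hence that
of the controller, then does not depend on $j$.

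Run the controller in a reference MDP in which every verdict is rejected.
There, $X_t\ne o$ with probability $1-(1-p)^t$. By time $N$ the reference
path has completed at most one short exam and at most $N/L\le M/4$ long
exams. Couple it with the path in MDP $j$. The two agree up to time $N$
unless one of these verdicts is correct for $j$. This excludes at most
$M/2+M/4$ values of $j$.

Average over $j$ and remove the conditioning. Keeping only the times
$t\ge N/2$, we find that for some $j$,
\[
\frac1N\sum_{t<N}\Pr(X_t\ne o)\ge0.98\cdot\frac14\cdot\frac12\,(1-e^{-pN/2})
\ge0.048\min\{1,pN\}.
\]
The regret is at least this quantity minus $p\Delta$. Since $N\ge100\Delta$
and $m\ge1$, we have $p\Delta\le0.01\min\{1,pN\}$, and the theorem follows.
\end{proof}

If $M\ge2400$, we may take $N=2\lfloor ML/8\rfloor\ge ML/8$, because
$\Delta\le3L$. For $\eps<1/30$ this yields
\begin{equation}\label{eq:lower}
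m^*(\eps)\ge\frac{c\,ML}{\eps\,\Delta}\ge\frac{c\,M}{3\eps}.
\end{equation}
The last bound needs only a long exam. Indeed, we can always take
$\ell=\zeta=1$, with any nonconstant function of the single action as the
short verdict.

\subsection{Exams for Boltzmann policies}

Let the actions be sign vectors $a\in\{-1,1\}^q$, with $2^q\le H$. Arrange
the features in $k$ \emph{sections} of $v$ \emph{positions} each, and
represent each position by $u$ identical features. Unused features are zero.
Assign section $i$ to a coordinate $b(i)$ of the action, with at most
$\lceil k/q\rceil$ sections per coordinate. An array
$\xi\in\{-1,0,1\}^{k\times v}$ defines a context in which the features of
position $(i,l)$ equal $(1+\xi_{il}a_{b(i)})/2$.

A \emph{codeword} is an array $\bvt\in\mathbb R^{k\times v}$ with exactly one
nonzero entry per section, taken from a fixed finite set of amplitudes in
$[w/2,w]$. Its policy divides each entry equally among the $u$ copies. We
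require
\begin{equation}\label{eq:cond}
ku\le r,\qquad kuv\le n,\qquad w\le uK,\qquad\lceil k/q\rceil w^2\le1.
\end{equation}
The first three conditions put these policies in the Boltzmann class. Write
$\bvt_i$ for the $i$th section of $\bvt$.

\begin{lemma}\label{lem:code}
There is an absolute constant $c_1>0$ with the following property. Suppose
that~\eqref{eq:cond} holds and that every possible section $\bvt_1$
satisfies
\begin{equation}\label{eq:section}
\sum_{\tilde\bvt_1\ne\bvt_1}\exp\{-c_1L\|\bvt_1-\tilde\bvt_1\|_2^2\}
\le\frac1{3k}.
\end{equation}
Then an exam of length $L$ identifies each codeword with probability at
least $1/2$.
\end{lemma}

\begin{proof}
In each round, fill $\xi$ with independent uniform signs. Given $\xi$, the
coordinates of the action are independent, and coordinate $b$ has log-odds
$y=\sum_{i:b(i)=b}\sum_l\vartheta_{il}\xi_{il}$. Let $\tilde y$ be the same
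quantity for another codeword $\tilde\bvt$, and put
\[
\sigma_b^2=\E(y-\tilde y)^2=\sum_{i:b(i)=b}\|\bvt_i-\tilde\bvt_i\|_2^2.
\]
Since $\E(y-\tilde y)^4\le3\sigma_b^4$, the Paley--Zygmund inequality gives
$(y-\tilde y)^2\ge\sigma_b^2/2$ with probability at least $1/12$.
By~\eqref{eq:cond} and Chebyshev's inequality, $|y|,|\tilde y|\le10$ with
probability at least $0.98$. On $[-10,10]$ the logistic function has
derivative bounded below. So the expected squared Hellinger distance between
the two laws of coordinate $b$ is at least $c_1\sigma_b^2$.

Different coordinates and rounds use independent signs. The affinity $1-h^2$
of the two transcript laws is therefore at most
$\exp\{-c_1L\sum_b\sigma_b^2\}$. The affinity bounds the probability, under
$\bvt$, that $\tilde\bvt$ is at least as likely as $\bvt$. Summing over
$\tilde\bvt$ and using~\eqref{eq:section}, the maximum likelihood verdict
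errs with probability at most $(1+1/(3k))^k-1<1/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Constants here depend on $r$ and $K$. Take $L=\lfloor\kappa/3\rfloor$,
$q=u=1$, $k=r$ and $w=\min\{K,r^{-1/2}\}$. Let $v$ be the largest even
integer at most $n/r$. The amplitudes are the numbers $w-iA/\sqrt L$,
$i=0,1,\dots$, that lie in $[w/2,w]$, where $A\ge1$ is a constant. The sum
in~\eqref{eq:section} is at most
\[
2\sum_{i\ge1}e^{-c_1A^2i^2}+n(1+\sqrt L)\,e^{-c_1Lw^2/2}.
\]
This is at most $1/(3r)$ when $A$ is large and $\kappa\ge C\log n$. The
number of codewords is even and satisfies
$M\ge(vw\sqrt L/(2A))^r\ge cn^r\kappa^{r/2}\ge2400$.

Split the codewords into two halves, according to whether their position in
section~$1$ is among the first $v/2$. The short exam repeats the context
with $\xi_{1l}=1$ for $l\le v/2$, $\xi_{1l}=-1$ for $l>v/2$, and zeros
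elsewhere. The log-odds are at least $w/2$ on one half and at most $-w/2$ on
the other. By Hoeffding's inequality, a majority vote over
$\ell\le C\log\kappa\le L$ rounds has error at most $\zeta=1/L$. Thus
$\Delta\le C\log\kappa$, and the first bound in~\eqref{eq:lower} gives the
claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Take $L=\lfloor\kappa/3\rfloor$, $q=\lfloor\log_2H\rfloor$ and the single
amplitude $w$. Then~\eqref{eq:section} holds if $2c_1Lw^2\ge\log(3kv)$. Put
$w_0^2=\log(3n)/(2c_1L)$. The hypotheses imply that $w_0\le1$, that $n$ is
large, and that $n/r\ge\sqrt n$.

If $B\ge w_0$, let $v$ be the largest even integer at most $n/r$, and take
\[
w=w_0,\qquad u=\lceil w_0/K\rceil\le r,\qquad
k=\min\{\lfloor r/u\rfloor,\ q\lfloor w_0^{-2}\rfloor\}.
\]
Conditions~\eqref{eq:cond} and~\eqref{eq:section} hold, and
\[
\log M=k\log v\ge c\min\{r,\ B/w_0,\ q/w_0^2\}\log n\ge c\Gamma.
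\]
If $B<w_0$, take $k=1$, $u=r$ and $w=B$. Let $v$ be the largest even integer
at most $\min\{n/r,\ e^{2c_1LB^2}/3\}$. Again both conditions hold. In this
case $\Gamma\le\kappa B^2\le C\log n$, so $\log M=\log v\ge c\Gamma$ once
$\Gamma$ is large. In either case, the second bound in~\eqref{eq:lower}
gives the claim.
\end{proof}

\subsection{Exams for general classes}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(c)]
Put $\gamma^2=\Phi/(2\kappa)\ge1/\kappa$. The definition of $\Phi$ gives
$\fat(\gamma)\ge\Phi/2$, which forces $\gamma<\pi/4$. Take a
$\gamma$-shattered tree of depth $d=\lfloor\Phi/(24\log\kappa)\rfloor$, and
one policy for each of its $M=2^d$ branches.

The exam walks down the tree. At a node $(z,s)$ it presents $z$ for
$k=\lceil\gamma^{-2}\log\kappa\rceil$ rounds. It then turns according to the
likelihood ratio test between the angles $s-\gamma$ and $s+\gamma$. At these
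two angles the error probability is at most the affinity
$\cos^k(2\gamma)\le e^{-2k\gamma^2}\le\kappa^{-2}$. The test is a threshold
on the number of ones, so its error is no larger at angles farther from $s$.
The exam has length $dk\le\kappa/6$ and error probability at most
$d\kappa^{-2}<1/2$. Now apply~\eqref{eq:lower}.
\end{proof}

\section{Conclusion}\label{sec:end}

We asked how much data a controller needs in order to keep up with a
well-conditioned expert at every horizon. The amount does not depend on the
number of states. It is exponential in the description length of about
$\kappa$ steps of the expert's behavior, and for sparse Boltzmann policies
it is $n^r\kappa^{1+r/2}$ up to logarithms.

Some gaps remain. Our bounds differ by a factor $1/\eps$ and by logarithms
in part (a). In parts (b) and (c) they also differ in the prefactors, and in
the exponent by a constant factor and by factors of $\log\kappa$,
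respectively. Algorithm~\ref{alg:main} enumerates $\cN$ and is not
computationally efficient. Finally, the lower bound concerns a long but
finite range of horizons, and makes no claim about the limit $N\to\infty$
alone.

\end{document}
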